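# Tight Adversarial Rademacher Complexity for Networks with an $\ell_1$-Bounded First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear classifier under $\ell_\infty$ attack, an $\ell_1$ constraint on the weights removes the polynomial dimension dependence from the Rademacher complexity. Yin, Ramchandran and Bartlett proved an analogous margin bound for one-hidden-layer ReLU networks whose first layer has bounded entrywise $\ell_1$ norm, but only for a semidefinite surrogate of the adversarial loss. We show that their bound is false for the adversarial loss itself, and we find the correct bound up to logarithmic factors. For wide networks in their class, with $n$ examples in dimension $d$, an attack of radius $\epsilon$ contributes $\epsilon\min\{d^{1/4}n^{-1/2},n^{-1/3}\}$ to the worst-case Rademacher complexity, compared with $\epsilon n^{-1/2}$ for the surrogate. More generally, we prove matching bounds at every fixed depth when the rows of the second layer are measured in $\ell_r$ norm, $1\le r\le2$; their class has $r=2$. The dimension-free rate $n^{-1/2}$ holds for the adversarial loss if and only if $r\le\sqrt5-1$.

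## 1 Introduction

A network can resist every small perturbation of its training points and still be easy to attack at test time [17, 22]. One way to exclude this behavior is to constrain the weights so that the adversarial training error controls the adversarial test error uniformly over the class. For $\ell_\infty$ attacks the choice of constraint is delicate. A perturbation of size $\epsilon$ per coordinate can have Euclidean length $\epsilon\sqrt d$, and bounds based on Euclidean norms inherit this factor.

Yin, Ramchandran and Bartlett [27] identified the $\ell_1$ norm as a remedy. For binary linear classifiers with $\|\mathbf w\|_1\le1$, they showed that the attack adds at most $\epsilon/\sqrt n$ to the Rademacher complexity. They then studied networks $\mathbf W_2\rho(\mathbf W_1\mathbf x)$ with

$$\|\mathbf W_1\|_1\le b_1,\qquad \|\mathbf W_2^\top\|_{2,1}\le b_2. \tag{1}$$

The first norm sums the absolute values of the entries of $\mathbf W_1$, and the second sums the Euclidean norms of the rows of $\mathbf W_2$. In their margin bound for this class, the attack adds a term of order $\epsilon b_1b_2/\sqrt n$. On this basis they proposed $\ell_1$ constraints as a possible route to robust generalization.

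That bound counts a training point as robust only when a semidefinite program (SDP) certifies it. Adversarial training aims at something weaker, namely a large value of the adversarial margin

$$\widetilde M_f(\mathbf x,y):=\min_{\|\mathbf x'-\mathbf x\|_\infty\le\epsilon}\Big([f(\mathbf x')]_y-\max_{y'\ne y}[f(\mathbf x')]_{y'}\Big). \tag{2}$$

In this paper, we ask whether the certificate can be removed, and what its removal costs. The answer depends on the norm placed on the second layer.

### 1.1 Our Contributions

- We show that the margin bound of [27] does not extend to the adversarial loss. There are networks satisfying (1) that have no adversarial margin errors on the training set and no natural test error, yet have adversarial test error at least $0.45$. In the same example, the complexity terms in the bound of [27] tend to zero.

- We determine the worst-case adversarial Rademacher complexity of (1) up to logarithmic factors. We do so for every fixed depth, any number of classes, and every second-layer constraint $\|\mathbf W_2^\top\|_{r,1}\le b_2$ with $1\le r\le2$. For unit norm bounds and first-layer width at least $d$, the attack term is as follows.

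| Second-layer norm | Attack term, up to logarithms |
|---|---|
| $1\le r\le\sqrt5-1$ | $\epsilon\, n^{-1/2}$ |
| $\sqrt5-1<r\le2$ | $\epsilon\min\big\{d^{\frac12-\frac2{r(r+2)}}\,n^{-1/2},\ n^{-\frac{r+2}{r(r+4)}}\big\}$ |
| $r=2$, the class (1) | $\epsilon\min\{d^{1/4}n^{-1/2},\ n^{-1/3}\}$ |

- We confirm the proposal of [27] under a stronger constraint. If every layer has bounded entrywise $\ell_1$ norm, the adversarial margin loss converges uniformly at rate $n^{-1/2}$, with only logarithmic dependence on the dimensions. No surrogate is needed, and the data need only be bounded in $\ell_\infty$.

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $\rho(t)=\max\{t,0\}$, and $\odot$ for the entrywise product. For a matrix $\mathbf W$, $\|\mathbf W\|_1$ is the entrywise $\ell_1$ norm and $\|\mathbf W^\top\|_{r,1}$ is the sum of the $\ell_r$ norms of the rows. The spectral and Frobenius norms are $\|\mathbf W\|_\sigma$ and $\|\mathbf W\|_F$. The letter $C$ denotes a positive constant that depends at most on the depth and may change between occurrences.

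### 1.3 Organization

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the matching bounds, and Section 5 compares them with the surrogate bound. Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

The closest work is that of Yin et al. [27]. Our results differ from theirs in three respects.

- Their upper bound for networks concerns a surrogate built from the relaxation of Raghunathan et al. [21]. Ours concerns the margin (2).
- Their lower bound for networks embeds a linear classifier under spectral norm constraints. Under (1), a linear classifier gives an attack term of only $\epsilon b_1b_2/\sqrt n$. Our lower bound is larger by a polynomial factor.
- Our construction also gives a gap between training and test error, so the lower bound does not come from studying an unbounded margin in place of a bounded loss.

**Bounds for the adversarial loss.** Khim and Loh [16] analyze another surrogate, the tree transform. Bounds for the adversarial loss itself were proved by Awasthi et al. [1], Mustafa et al. [19] and Xiao et al. [25]. Their general forms contain polynomial factors in the dimension or the width. Xiao et al. [26] treat networks with entrywise $\ell_1$ and spectral bounds on all layers. Their bound is proportional to the Euclidean radius of the perturbed data, which is at least $\epsilon\sqrt d$ for $\ell_\infty$ attacks. The case $r=1$ of our upper bound removes this factor, although their dependence on the norms is finer than our product of layer norms. Balda et al. [2] obtain a bound without explicit dimension dependence for a compressed version of the network, assuming in addition that the weights of each unit have bounded $\ell_{1/2}$ quasi-norm.

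**Uniform convergence and learnability.** Montasser et al. [18a] constructed abstract classes whose adversarial loss is far more complex than their natural loss. Recent work shows that improper learners nevertheless learn VC classes robustly with sample size linear in the VC dimension [13, 18b]. Like [27], we study uniform convergence for a concrete norm ball. We make no claim that every learning algorithm suffers the slower rate.

**Techniques.** Our lower bound uses short probabilistically checkable proofs of proximity [5, 6, 9], Spielman's codes [23], and a theorem of Marcus, Spielman and Srivastava [24]. Proofs of proximity were used for information-theoretic separations in property testing by Fischer and Fortnow [10]. Encoding Boolean constraints by ReLUs is familiar from the hardness of network verification [15]. Our upper bound combines Maurey's sampling argument [20], random sampling of the generators of a zonotope [8], and the telescoping idea of multilevel Monte Carlo [12, 14]. The entropy of zonoids in fixed dimension is studied in [11]; we need an estimate that is uniform in the dimension. Covering a network layer by layer follows [3, 25].

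## 3 Problem Setup

Fix a depth $L\ge2$ and a number of classes $K\ge2$. We consider networks

$$f_{\mathbf W}(\mathbf x)=\mathbf W_L\,\rho(\mathbf W_{L-1}\cdots\rho(\mathbf W_1\mathbf x)),\qquad \mathbf W_h\in\mathbb R^{d_h\times d_{h-1}},$$

where $d_0=d$, $d_L=K$, and $d_h\ge2$ for $h\ge1$. Let $d_{\max}=\max_h d_h$. For $r\in[1,2]$, define

$$\mathcal F_r=\big\{f_{\mathbf W}:\ \|\mathbf W_1\|_1\le b_1,\ \ \|\mathbf W_2^\top\|_{r,1}\le b_2,\ \ \|\mathbf W_h^\top\|_{2,1}\le b_h\text{ for }h\ge3\big\},$$

and put $b=\prod_h b_h$. These classes grow with $r$. For $L=2$, the class $\mathcal F_2$ is exactly (1).

Let $\widetilde{\mathcal F}_r=\{\widetilde M_f:f\in\mathcal F_r\}$. Its Rademacher complexity on a sample $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ is

$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F}_r)=\frac1n\,\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F_r}\sum_{i=1}^n\sigma_i\widetilde M_f(\mathbf x_i,y_i),$$

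where the $\sigma_i$ are independent uniform signs. Applying the standard Rademacher bound to the ramp loss, followed by contraction, gives the following result.

**Theorem 1** [4, 27]. *Fix $\gamma>0$, and let $\mathcal S$ be an i.i.d. sample from a distribution $\mathcal D$. With probability at least $1-\delta$, every $f\in\mathcal F_r$ satisfies*

$$\mathbb P_{\mathcal D}\{\widetilde M_f(\mathbf x,y)\le0\}\le\frac1n\sum_{i=1}^n\mathbb 1\big(\widetilde M_f(\mathbf x_i,y_i)\le\gamma\big)+\frac2\gamma\mathfrak R_{\mathcal S}(\widetilde{\mathcal F}_r)+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

We express our results through an exponent and an effective dimension:

$$\beta:=\max\Big\{0,\ \frac12-\frac2{r(r+2)}\Big\},\qquad D:=\min\big\{d,\ d_1,\ n^{\frac{r+2}{r+4}}\big\}.$$

Note that $\beta=0$ exactly when $r\le\sqrt5-1$, and that $\beta=1/4$ when $r=2$. Whenever $\beta>0$,

$$\beta=\frac{r+4}{2(r+2)}-\frac1r. \tag{3}$$

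## 4 Neural Networks with an $\ell_1$-Bounded First Layer

### 4.1 Lower Bound

We begin by showing that adversarial margins can realize every sign pattern on a large set of very sparse points.

**Lemma 1.** *Let $r\in[1,2]$ and $\epsilon>0$. Let $m\ge C$ be a power of two, and suppose that $d,d_1\ge Cm\log^Cm$. There are points $\mathbf x_1,\dots,\mathbf x_N\in\{0,2\epsilon\}^d$, each with at most $C\log m$ nonzero entries, where*

$$C^{-1}m^{\frac{r+4}{r+2}}\le N\le m^{\frac{r+4}{r+2}},$$

*with the following property. For every $\mathbf s\in\{\pm1\}^N$, some $f\in\mathcal F_r$ satisfies*

$$s_\nu\,\widetilde M_f(\mathbf x_\nu,1)\ \ge\ \gamma_m:=\frac{\epsilon b}{Cm^{1/r}\log^Cm}\qquad\text{for all }\nu\in[N].$$

*Moreover, $f$ assigns label $1$ to every unperturbed $\mathbf x_\nu$, and $\widetilde M_f(-2\epsilon\mathbf e_1,2)\ge\gamma_m$.*

We prove Lemma 1 in Appendix A. The idea is to arrange the signs in a table with $k$ rows and about $m$ columns, and to let each data point name one cell. A group of about $k$ *selector* units stores an encoding of every row, and rewards the adversary for writing the encoding of the named row into the perturbation. A group of about $m$ *verifier* units rewards the adversary for appending a proof that the named entry is $-1$. The attack succeeds exactly when both rewards can be collected.

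The threshold $\sqrt5-1$ comes from balancing the two groups. Up to logarithms, the verifier costs $m^{1/r}$ in norm and the selector costs $k^{1/2+1/r}$, so we can afford $k=m^{2/(r+2)}$. At normalized margin $\gamma=m^{-1/r}$, the table then has $km=\gamma^{-r(r+4)/(r+2)}$ cells. This exceeds the usual $\gamma^{-2}$ exactly when $r^2+2r>4$.

**Theorem 2 (Main Result 1).** *Let $r\in[1,2]$ and $R\ge2\epsilon>0$. For every $n$ there is a sample $\mathcal S$ with $\|\mathbf x_i\|_\infty\le R$ such that*

$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F}_r)\ \ge\ \frac1{C\log^C(2n)}\cdot\frac{b\,(R+\epsilon D^\beta)}{\sqrt n}.$$

We prove Theorem 2 in Appendix B.1.

### 4.2 Upper Bound

The adversary affects the network only through the zonotope $\mathbf W_1[-\epsilon,\epsilon]^d$. Very different matrices can generate nearly the same zonotope, so we cover the zonotopes rather than the matrices. After rescaling and sorting the hidden units, the relevant matrices lie in

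$$\mathcal V=\big\{\mathbf V\in\mathbb R^{m\times d}:\ \text{row }j\text{ has }\ell_1\text{ norm at most }j^{-1-1/r}\text{ for all }j\big\},$$

with $m=d_1$. Let $\operatorname{dist}(\mathbf V,\mathbf V')$ be the Hausdorff distance, in $\ell_1$ norm, between $\mathbf V[-1,1]^d$ and $\mathbf V'[-1,1]^d$. The *$\tau$-entropy* of a set is the logarithm of the least number of cells of diameter at most $\tau$ into which it can be partitioned.

**Lemma 2.** *For $r\in[1,2]$ and $\tau\in(0,1]$, the $\tau$-entropy of $(\mathcal V,\operatorname{dist})$ is at most*

$$C\log^C(2md/\tau)\cdot\tau^{-2}\min\{d,\ m,\ \tau^{-r}\}^{2\beta}.$$

We prove Lemma 2 in Appendix C.1. The remaining parts of the network have entropy of order $\tau^{-2}$, which leads to a bound that matches Theorem 2.

**Theorem 3 (Main Result 2).** *Let $r\in[1,2]$. For every sample $\mathcal S$ with $\|\mathbf x_i\|_\infty\le R$,*

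$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F}_r)\ \le\ C\log^C(nd_{\max})\cdot\frac{b\,(R+\epsilon D^\beta)}{\sqrt n}.$$

We prove Theorem 3 in Appendix C.2. Combined with Theorem 1, it gives a margin bound with no surrogate. For $r=2$, its complexity term is at most

$$C\log^C(nd_{\max})\cdot\frac b\gamma\Big(\frac R{\sqrt n}+\frac{\epsilon}{n^{1/3}}\Big). \tag{4}$$

For $r\le\sqrt5-1$, the same bound holds with $n^{1/3}$ replaced by $\sqrt n$. Theorem 2 shows that the Rademacher complexity has no such bound for any larger $r\le 2$. The transition is caused by the attack: at $\epsilon=0$, every $r\in[1,2]$ has rate $n^{-1/2}$ up to logarithms.

## 5 Comparison with the Surrogate Adversarial Loss

Let $L=2$, and let $\mathbf X$ be the matrix of training inputs. Theorem 8 of [27] permits additional spectral bounds $s_1,s_2$, which are implied by (1) when $s_h=b_h$. With this choice, it bounds the adversarial test error by the fraction of training points whose *SDP-certified* margin is at most $\gamma$, plus

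$$\frac1\gamma\Big(\frac4{n^{3/2}}+\frac{60\cdot2^{3/2}\log(n)\log(2d_{\max})}{n}\,b_1b_2\|\mathbf X\|_F+\frac{2\epsilon b_1b_2}{\sqrt n}\Big)+3\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{5}$$

The next theorem shows that the certified margin cannot be replaced by the true one.

**Theorem 4 (Main Result 3).** *Let $L=K=2$ and $b_1=b_2=1$, and fix $\epsilon>0$. For every sufficiently large $n$, there are dimensions $d,d_1\le n^{2/3}\log^Cn$, a margin $\gamma\ge\epsilon n^{-1/3}/\log^Cn$, and a distribution $\mathcal D$ supported on points with $\|\mathbf x\|_\infty\le2\epsilon$ and $\|\mathbf x\|_2\le C\epsilon\sqrt{\log n}$, such that the following holds. For every sample of size $n$ from the support of $\mathcal D$, some network satisfying (1)*

1. *has adversarial margin greater than $\gamma$ at every training point;*
2. *has natural test error $0$;*
3. *has adversarial test error at least $0.45$.*

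We prove Theorem 4 in Appendix B.2. For fixed $\epsilon$ and $\delta$, the quantity (5) is $O(n^{-1/6}\log^Cn)$ in this example, while the gap between training and test error is constant. The version of the bound for the true margin therefore remains false even if (5) is multiplied by $n^c$ with $c<1/6$, or by $d^c$ with $c<1/4$. Likewise, the exponent $1/3$ in the margin bound (4) cannot be increased.

## 6 Conclusions

We have determined, up to logarithmic factors, the worst-case adversarial Rademacher complexity of ReLU networks with an $\ell_1$-bounded first layer and group norm bounds on the later layers. The $\ell_1$ constraint does give a bound free of polynomial dimension dependence. For the class of [27], however, the dimension-free rate is $n^{-1/3}$, and the faster rate of their theorem is a property of the surrogate. The adversarial loss attains the faster rate exactly when the second layer is constrained with $r\le\sqrt5-1$. We have not optimized the logarithmic factors. Our examples are worst-case constructions, and we do not know whether gradient-based training can produce similar networks.

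## Appendix A. Proof of Lemma 1

### A.1 Tools

We use three published results.

**Fact 1** (Spielman [23]). *There are a power of two $A$ and a constant $\alpha\in(0,1]$ with the following property. For every $t$, there is a map $E:\{\pm1\}^t\to\{\pm1\}^{At}$, computable by a Boolean circuit of size $O(t)$, such that $E(\mathbf v)$ begins with $\mathbf v$ and distinct codewords differ in at least an $\alpha$ fraction of positions.*

This form follows from Spielman's codes by padding and by prefixing the message to the codeword.

**Fact 2** (Dinur [9], building on [6]; see [7, Lemma 2.9]). *For every $\eta\in(0,1)$ there are constants $q$ and $C_\eta$ with the following property. Let $\mathcal P\subseteq\{\pm1\}^\nu$ be recognized by a Boolean circuit of size at most $s$, where $s\ge\nu\ge2$. Then there are a length $P\le C_\eta s\log^{C_\eta}s$ and a distribution over tests, each a Boolean function of $q$ bits of $(\boldsymbol\omega,\boldsymbol\pi)\in\{\pm1\}^\nu\times\{\pm1\}^P$, such that:*

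- *if $\boldsymbol\omega\in\mathcal P$, some $\boldsymbol\pi$ passes all tests;*
- *if $\boldsymbol\omega$ differs from every member of $\mathcal P$ in more than $\eta\nu$ positions, every $\boldsymbol\pi$ passes a random test with probability at most $1/2$.*

We may take the distribution to be uniform on a list of $Q=8(\nu+P)$ tests, at the price of replacing $1/2$ by $3/4$. Indeed, draw $Q$ tests independently. By Hoeffding's inequality, a fixed pair $(\boldsymbol\omega,\boldsymbol\pi)$ of the second kind passes more than $3Q/4$ of them with probability at most $e^{-(\nu+P)}$. There are at most $2^{\nu+P}$ such pairs.

**Fact 3** (Marcus, Spielman and Srivastava [24, Theorem 1.4]). *Let $\mathbf v_1,\dots,\mathbf v_k$ be independent, finitely supported random vectors with $\sum_i\mathbb E\,\mathbf v_i\mathbf v_i^\top=\mathbf I$ and $\mathbb E\|\mathbf v_i\|_2^2\le a$ for all $i$. Then $\|\sum_i\mathbf v_i\mathbf v_i^\top\|_\sigma\le(1+\sqrt a)^2$ with positive probability.*

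### A.2 A maximization problem that reads one sign

Let $t=m/A$, let $k$ be the largest power of two not exceeding $m^{2/(r+2)}$, and put $N=kt$. This $N$ satisfies the bounds in the lemma. We index points by pairs $(i,j)\in[k]\times[t]$.

Write $(i,j)$ in binary, pad it to the next length that is a power of two, and apply Fact 1. This gives a codeword $\mathbf w^{ij}\in\{\pm1\}^p$ with $p=O(\log m)$. For large $m$, both $p$ and $k$ divide $m$.

Fix signs $(s_{ij})$, and let $\mathbf s_i\in\{\pm1\}^t$ be the $i$-th row.

**The selector.** Let $\boldsymbol\mu_1,\dots,\boldsymbol\mu_k$ be columns of the $m\times m$ Sylvester–Hadamard matrix. Set

$$\mathbf c_i=E(\mathbf s_i)\odot\boldsymbol\mu_i,\qquad\mathbf C=[\mathbf c_1,\dots,\mathbf c_k].$$

If the $\boldsymbol\mu_i$ are chosen independently and uniformly, then $\mathbb E\,\mathbf c_i\mathbf c_i^\top=\mathbf I$ and $\|\mathbf c_i\|_2^2=m$. By Fact 3 applied to the vectors $\mathbf c_i/\sqrt k$, we can fix a choice with

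$$\|\mathbf C\|_\sigma\le\sqrt k+\sqrt m\le2\sqrt m.$$

Let $\mathbf H$ be the symmetric $k\times k$ Sylvester–Hadamard matrix, with columns $\mathbf h_i$. Define

$$\Phi(\mathbf u,\mathbf z)=\frac{\mathbf z^\top\mathbf C\mathbf H\mathbf u}{mk}.$$

We have $\mathbf H\mathbf h_i=k\mathbf e_i$ and $\|\mathbf H\|_\sigma=\sqrt k$. Hence, for $\mathbf u\in\mathbb R^k$ and $\mathbf z\in[-1,1]^m$,

$$\Phi(\mathbf h_i,\mathbf z)=\frac{\langle\mathbf c_i,\mathbf z\rangle}m,\qquad|\Phi(\mathbf u,\mathbf z)|\le\frac{2\|\mathbf u\|_2}{\sqrt k}. \tag{6}$$

**The verifier.** Call $(\mathbf w,\mathbf u,\mathbf z)\in\{\pm1\}^{p+k+m}$ *valid* if there are $(i,j)$ and $\mathbf v\in\{\pm1\}^t$ with

$$\mathbf w=\mathbf w^{ij},\qquad\mathbf u=\mathbf h_i,\qquad\mathbf z=E(\mathbf v)\odot\boldsymbol\mu_i,\qquad v_j=-1.$$

Represent a triple by a string of length $3m$, by repeating $\mathbf w$ and $\mathbf u$ until each fills $m$ positions.

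The strings representing valid triples are recognized by a circuit of size $Cm\log^Cm$. The circuit checks the repetitions, reads $(i,j)$ from the start of $\mathbf w$, and re-encodes it. It looks up the column number of $\boldsymbol\mu_i$ in a table with $k$ entries. It then generates $\mathbf h_i$ and $\boldsymbol\mu_i$, using $O(\log m)$ gates per entry, and compares $\mathbf u$ with $\mathbf h_i$. Finally, it reads $\mathbf v$ from the start of $\mathbf z\odot\boldsymbol\mu_i$, re-encodes it, and checks $v_j$.

Apply Fact 2 with $\eta=\alpha^2/192$. We obtain a proof length $P$ and a list of $Q$ tests, with $P,Q\le Cm\log^Cm$. Each test reads $q$ bits of $(\mathbf w,\mathbf u,\mathbf z,\boldsymbol\pi)$. Let $\operatorname{Acc}(\mathbf w,\mathbf u,\mathbf z,\boldsymbol\pi)$ be the fraction of tests passed, and define

$$\Psi_{ij}=\max_{\mathbf u,\mathbf z,\boldsymbol\pi}\big[\Phi(\mathbf u,\mathbf z)+8\operatorname{Acc}(\mathbf w^{ij},\mathbf u,\mathbf z,\boldsymbol\pi)\big],$$

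where the maximum is over sign vectors. We claim that

$$s_{ij}=-1\ \Rightarrow\ \Psi_{ij}\ge9,\qquad s_{ij}=+1\ \Rightarrow\ \Psi_{ij}\le9-\alpha. \tag{7}$$

If $s_{ij}=-1$, the triple $(\mathbf w^{ij},\mathbf h_i,\mathbf c_i)$ is valid. It has $\Phi=1$, and a suitable proof gives $\operatorname{Acc}=1$.

Now let $s_{ij}=+1$, and consider any sign vectors $\mathbf u,\mathbf z,\boldsymbol\pi$. If $\operatorname{Acc}\le3/4$, then (6) bounds the objective by $2+6\le9-\alpha$.

Otherwise, some valid triple differs from $(\mathbf w^{ij},\mathbf u,\mathbf z)$ in at most an $\alpha^2/64$ fraction of each of the three parts. Since $\alpha^2/64<\alpha$, this triple has the same index $(i,j)$. Its message $\mathbf v$ has $v_j=-1$, so $\mathbf v\ne\mathbf s_i$. Therefore $\mathbf z$ differs from $\mathbf c_i$ in at least an $\alpha-\alpha^2/64$ fraction of positions. Also $\|\mathbf u-\mathbf h_i\|_2\le\alpha\sqrt k/4$. By (6),

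$$\Phi(\mathbf u,\mathbf z)=\Phi(\mathbf h_i,\mathbf z)+\Phi(\mathbf u-\mathbf h_i,\mathbf z)\le1-2\alpha+\frac{\alpha^2}{32}+\frac\alpha2\le1-\alpha.$$

This proves (7).

### A.3 The network

ReLU networks without biases are positively homogeneous, so it suffices to treat $\epsilon=1$ and then multiply the points by $\epsilon$.

The input has *data coordinates* $x_0$ and $x_{l,\zeta}$, for $l\in[p]$ and $\zeta\in\{\pm1\}$, with $x_0$ listed first. It also has *free coordinates* $(\mathbf u,\mathbf z,\boldsymbol\pi)\in\mathbb R^{k+m+P}$. Any remaining coordinates are unused. The point $\mathbf x^{ij}$ has

$$x_0=2,\qquad x_{l,\zeta}=1-\zeta w^{ij}_l,$$

and all its other entries are zero. It has $p+1$ nonzero entries, each equal to $2$, and it does not depend on the signs $(s_{ij})$.

Put $\lambda=2/\sqrt k$ and $\mathbf a_l=\mathbf C\mathbf H\mathbf e_l/(mk)$ for $l\in[k]$. By (6), $\|\mathbf a_l\|_1\le\lambda$. Thus, for sign vectors $\mathbf u$ and $\mathbf z$,

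$$\sum_{l=1}^k\big|\lambda u_l+\langle\mathbf a_l,\mathbf z\rangle\big|=\sum_{l=1}^k\big(\lambda+u_l\langle\mathbf a_l,\mathbf z\rangle\big)=k\lambda+\Phi(\mathbf u,\mathbf z). \tag{8}$$

For each test, and each assignment $(\zeta_1,\dots,\zeta_q)$ to its bits that passes the test, introduce a verifier unit

$$\rho\big(T_1+\dots+T_q-(q-1)x_0\big).$$

If the $e$-th bit of the test is a free coordinate, $T_e$ is $\zeta_e$ times that coordinate. If the $e$-th bit is $w_l$, then $T_e=-x_{l,\zeta_e}$. Let $U(\mathbf x)$ be the sum of all verifier units, and define

$$g(\mathbf x)=\vartheta x_0-\sum_{l=1}^k\big|\lambda u_l+\langle\mathbf a_l,\mathbf z\rangle\big|-\frac8QU(\mathbf x),\qquad\vartheta=k\lambda+9-\frac\alpha2.$$

The function $g$ is concave, and it is nondecreasing in every data coordinate. Its minimum over the unit $\ell_\infty$ ball around $\mathbf x^{ij}$ is therefore attained at a point where the free coordinates are signs and

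$$x_0=1,\qquad x_{l,\zeta}=-\zeta w_l^{ij}.$$

At such a point, $T_e=1$ if the $e$-th bit equals $\zeta_e$, and $T_e=-1$ otherwise. Each verifier unit is then the indicator of its assignment, so $U=Q\cdot\operatorname{Acc}$. Together with (8), this gives

$$\min_{\|\mathbf x'-\mathbf x^{ij}\|_\infty\le1}g(\mathbf x')=9-\frac\alpha2-\Psi_{ij}.$$

By (7), this minimum has sign $s_{ij}$ and absolute value at least $\alpha/2$.

At the unperturbed point $\mathbf x^{ij}$, all selector and verifier units vanish, so $g(\mathbf x^{ij})=2\vartheta>0$. On the unit ball around $-2\mathbf e_1$, we have $g\le\vartheta x_0\le-\vartheta\le-\alpha/2$.

### A.4 Norms

Using $|a|=\rho(a)+\rho(-a)$ and $a=\rho(a)-\rho(-a)$, we write $g$ as a one-hidden-layer network with three groups of units. Call the *weight* of a unit the absolute value of its output coefficient times the $\ell_1$ norm of its incoming vector.

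Suppose that a group has at most $\nu$ units, each of weight at most $c$. Rescale each nonzero incoming vector to have $\ell_1$ norm $1/(3\nu)$, and adjust its output coefficient so that the function is unchanged. The output coefficients of the group then have $\ell_r$ norm at most $3c\nu^{1+1/r}$. The three groups are as follows.

| Group | $\nu$ | $c$ | $3c\nu^{1+1/r}$ |
|---|---|---|---|
| Selector | $2k$ | $4/\sqrt k$ | $O(k^{1/2+1/r})$ |
| Verifier | $2^qQ$ | $16q/Q$ | $O(Q^{1/r})$ |
| Linear term | $2$ | $\vartheta$ | $O(\sqrt k)$ |

Since $k\le m^{2/(r+2)}$, we have $k^{1/2+1/r}\le m^{1/r}$. Hence $g(\mathbf x)=\mathbf w^\top\rho(\mathbf W_1\mathbf x)$, where

$$\|\mathbf W_1\|_1\le1,\qquad\|\mathbf w\|_r\le\Gamma:=Cm^{1/r}\log^Cm.$$

The dimension and the width are at most $Cm\log^Cm$.

Let the only nonzero rows of $\mathbf W_2$ be $\mathbf w^\top$ and $-\mathbf w^\top$. If $L>2$, pass $\rho(g)$ and $\rho(-g)$ through the intermediate layers by the identity, and give the last layer the rows $(1,-1)$ and $(-1,1)$. The output is $(g,-g,0,\dots,0)$, and the product of the layer norms is at most $2^L\Gamma$. Rescaling the layers shows that

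$$f=\frac b{2^L\Gamma}\,(g,-g,0,\dots,0)\in\mathcal F_r. \tag{9}$$

The margin of $(g,-g,0,\dots,0)$ for label $1$ is an increasing function of $g$, with the same sign as $g$ and at least its absolute value. The same holds for label $2$ with $-g$ in place of $g$. All claims of the lemma now follow from Section A.3. ∎

## Appendix B. Lower Bounds

### B.1 Proof of Theorem 2

We use Khintchine's inequality in the form $\mathbb E|\sigma_1+\dots+\sigma_a|\ge\sqrt{a/2}$.

First take every example to be $(R\mathbf e_1,1)$. Apply (9) to $g(\mathbf x)=\pm\rho(\langle\mathbf e_1,\mathbf x\rangle)$, with $\Gamma=1$. The two adversarial margins have opposite signs and absolute value at least $2^{-L}b(R-\epsilon)$. Thus

$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F}_r)\ge\frac{2^{-L-2}\,bR}{\sqrt n}. \tag{10}$$

Since $\epsilon\le R/2$, this proves the theorem when $\beta=0$, and also when $D$ is bounded by a constant.

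Otherwise, let $m$ be the largest power of two that meets the requirements of Lemma 1 and satisfies $m\le n^{(r+2)/(r+4)}$. Then $N\le n$ and $m\ge D/(C\log^C(2n))$. Form a sample from the points of Lemma 1, all with label $1$, in which each point occurs at least $\lfloor n/N\rfloor\ge n/(2N)$ times.

Let $Z_\nu$ be the sum of the Rademacher signs attached to the copies of $\mathbf x_\nu$. Choosing $s_\nu$ to be the sign of $Z_\nu$ gives

$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F}_r)\ge\frac{\gamma_m}n\sum_{\nu=1}^N\mathbb E|Z_\nu|\ge\frac{\gamma_m}2\sqrt{\frac Nn}\ge\frac{\epsilon b\,m^\beta}{C\sqrt n\,\log^Cm}, \tag{11}$$

where the last step uses (3). The better of the two samples in (10) and (11) satisfies the claimed bound. ∎

### B.2 Proof of Theorem 4

Apply Lemma 1 with $r=2$, taking $m$ to be the smallest admissible power of two for which $N\ge10n$. Then $m=O(n^{2/3})$, and we may take $d=d_1=\lceil Cm\log^Cm\rceil$. Set $\gamma=\gamma_m/2$.

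Let $\mathcal D$ give mass $1/2$ to $(-2\epsilon\mathbf e_1,2)$ and mass $1/(2N)$ to each $(\mathbf x_\nu,1)$. The bounds on the dimensions, the margin and the data follow from Lemma 1.

Given a sample, set $s_\nu=+1$ if $\mathbf x_\nu$ occurs in it, and $s_\nu=-1$ otherwise. The network from Lemma 1 has adversarial margin at least $2\gamma$ on the whole sample. It classifies every unperturbed point of the support correctly. It has negative adversarial margin at every $\mathbf x_\nu$ outside the sample, and these points have total mass at least $(N-n)/(2N)\ge0.45$. ∎

## Appendix C. Upper Bounds

Throughout this appendix, $\theta=1/r\in[1/2,1]$.

### C.1 Proof of Lemma 2

In this proof, $\lesssim$ hides factors of the form $C\log^C(2md/\tau)$. It suffices to construct approximations with error $\lesssim\tau$, because dividing $\tau$ by such a factor changes the claimed bound only by another such factor.

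The Hausdorff distance between compact convex sets is the largest difference of their support functions on the dual unit ball. Hence

$$\operatorname{dist}(\mathbf V,\mathbf V')=\max_{\mathbf u\in[-1,1]^m}\big|\,\|\mathbf V^\top\mathbf u\|_1-\|\mathbf V'^\top\mathbf u\|_1\big|. \tag{12}$$

Divide the rows into blocks $J_t=\{2^t,\dots,2^{t+1}-1\}\cap[m]$, for $0\le t<T:=\lfloor\log_2m\rfloor+1$. For $\mathbf V\in\mathcal V$, the submatrix $\mathbf V_{J_t}$ has entrywise $\ell_1$ norm at most $a_t:=2^{-\theta t}$.

Put $\kappa=2/(1+2\theta)$. We will use two elementary relations:

$$\min\{2^t,\ a_t^2/\eta^2\}\le\eta^{-\kappa}\quad(\eta>0),\qquad1-\theta(2-\kappa)=1-\frac4{r(r+2)}\le2\beta. \tag{13}$$

The first follows by comparing $2^t$ with $\eta^{-\kappa}$.

We also use the following sampling procedure. A vector in $\mathbb R^\nu$ with $\ell_1$ norm at most $a$ is the mean of a random element of $\{0,\pm a\mathbf e_1,\dots,\pm a\mathbf e_\nu\}$. We call the average of $s$ independent such elements an *$s$-sample* of the vector. For given $a$, $\nu$ and $s$, all $s$-samples lie in a fixed set of size at most

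$$\min\{(2\nu+1)^s,\ (2s+1)^\nu\}. \tag{14}$$

**Step 1: the bound in terms of $\min\{m,\tau^{-r}\}$.** Fix $\mathbf V\in\mathcal V$, with columns $\mathbf V^1,\dots,\mathbf V^d$, and set

$$\mu_l=\frac1T\sum_t\frac{\|\mathbf V^l_{J_t}\|_1}{a_t}.$$

Then $\sum_l\mu_l\le1$. Let $\boldsymbol\xi$ equal $\mathbf V^l/(T\mu_l)$ with probability $\mu_l$, and $0$ with the remaining probability. This gives

$$\|\boldsymbol\xi_{J_t}\|_1\le a_t\ \text{ for all }t,\qquad\|\mathbf V^\top\mathbf u\|_1=T\,\mathbb E|\langle\boldsymbol\xi,\mathbf u\rangle|. \tag{15}$$

Let $\eta_i=2^{-i}$ for $-1\le i\le I$, where $\tau\le\eta_I<2\tau$. Define $\boldsymbol\xi^{(i)}$ block by block. If $a_t\ge\eta_i$, its $t$-th block is an $\lceil a_t^2/\eta_i^2\rceil$-sample of $\boldsymbol\xi_{J_t}$, with $a=a_t$. Otherwise the block is zero. In particular, $\boldsymbol\xi^{(-1)}=0$. These vectors have three properties.

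(a) The vector $\boldsymbol\xi^{(i)}$ is supported on the first $m_i:=\min\{m,\lfloor2\eta_i^{-r}\rfloor\}$ coordinates, and $\|\boldsymbol\xi^{(i)}\|_1\le\sum_ta_t<4$.

(b) By (13) and (14), $\boldsymbol\xi^{(i)}$ takes values in a set $\Xi_i$ that does not depend on $\mathbf V$ and satisfies $\log|\Xi_i|\lesssim\eta_i^{-\kappa}$.

(c) For fixed $\mathbf u\in[-1,1]^m$, the variable $\langle\boldsymbol\xi-\boldsymbol\xi^{(i)},\mathbf u\rangle$ has sub-Gaussian norm at most $CT\eta_i$. Indeed, a block that was set to zero contributes at most $\eta_i$ in absolute value. A sampled block contributes a variable of sub-Gaussian norm at most $C\eta_i$, by Hoeffding's inequality conditionally on $\boldsymbol\xi$.

For $0\le i\le I$, define

$$Y_i(\mathbf u)=|\langle\boldsymbol\xi^{(i)},\mathbf u\rangle|-|\langle\boldsymbol\xi^{(i-1)},\mathbf u\rangle|.$$

The sum of the $Y_i$ telescopes. By (c), for every $\mathbf u\in[-1,1]^m$,

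$$\Big|\,\mathbb E|\langle\boldsymbol\xi,\mathbf u\rangle|-\sum_{i=0}^I\mathbb EY_i(\mathbf u)\Big|\le CT\tau. \tag{16}$$

We approximate each expectation separately. By (c), $Y_i(\mathbf u)$ has sub-Gaussian norm at most $CT\eta_i$. By (a), it depends only on the first $m_i$ coordinates of $\mathbf u$, and it is $8$-Lipschitz in $\ell_\infty$. Take a $\tau$-net of $[-1,1]^{m_i}$ with at most $(2/\tau)^{m_i}$ points, and average

$$N_i=\big\lceil CT^2m_i\eta_i^2\,\tau^{-2}\log(4/\tau)\big\rceil$$

independent copies of $Y_i$. The sub-Gaussian tail bound and a union bound show that, with positive probability, this average is within $\tau$ of $\mathbb EY_i$ on the whole net. It is then within $17\tau$ on the whole cube. Fix such an outcome for each $i$.

By (15) and (16), $T$ times the sum of these averages approximates $\mathbf u\mapsto\|\mathbf V^\top\mathbf u\|_1$ uniformly on the cube, with error $\lesssim\tau$. The approximating function is determined by $N_i$ elements of $\Xi_i\times\Xi_{i-1}$ for each $i$. The logarithm of the number of possible functions is therefore

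$$\lesssim\ \sum_{i=0}^IN_i\eta_i^{-\kappa}\ \lesssim\ \tau^{-2}\max_{0\le i\le I}m_i\eta_i^{2-\kappa}.$$

Since $\eta_i\le(2/m_i)^\theta$, relation (13) gives

$$m_i\eta_i^{2-\kappa}\le4m_i^{2\beta}\le C\min\{m,\tau^{-r}\}^{2\beta}.$$

By (12), two matrices with the same approximating function are at distance $\lesssim\tau$. This proves the lemma when $d\ge\tau^{-r}$.

**Step 2: the bound in terms of $d$.** Suppose that $d<\tau^{-r}$. Regard $\mathbf V_{J_t}$ as a vector with at most $2^td$ entries. Let $\widehat{\mathbf V}_{J_t}$ be an $s_t$-sample of it, with $a=a_t$ and

$$s_t=\big\lceil4a_t^2(2^t+d)/\tau^2\big\rceil.$$

For fixed sign vectors $\mathbf u$ and $\mathbf z$, Hoeffding's inequality gives

$$\mathbb P\big\{|\mathbf u^\top(\widehat{\mathbf V}_{J_t}-\mathbf V_{J_t})\mathbf z|>\tau\big\}\le2e^{-2(2^t+d)}.$$

There are at most $2^{2^t+d}$ pairs of sign vectors. So some outcome satisfies $\|(\widehat{\mathbf V}_{J_t}-\mathbf V_{J_t})\mathbf z\|_1\le\tau$ for all $\mathbf z\in[-1,1]^d$. Choosing such an outcome in each block gives $\operatorname{dist}(\mathbf V,\widehat{\mathbf V})\le T\tau$.

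Since $\theta\ge1/2$, we have $a_t^22^t\le1$. By (13) and (14), the logarithm of the number of possible matrices $\widehat{\mathbf V}$ is

$$\lesssim\ \sum_t\min\{s_t,\ 2^td\}\ \lesssim\ \tau^{-2}+d\tau^{-\kappa}=\tau^{-2}\big(1+d\tau^{2-\kappa}\big)\ \le\ 2\tau^{-2}d^{2\beta}.$$

The last step uses $\tau<d^{-\theta}$ and (13). Taking the better of Steps 1 and 2 completes the proof. ∎

### C.2 Proof of Theorem 3

By homogeneity, we may assume that every $b_h$ equals $1$. Put $\bar R=R+\epsilon$. In this proof, $\lesssim$ hides factors of the form $C\log^C(nd_{\max})$.

**Normal form.** Let $a_j$ be the $\ell_1$ norm of the $j$-th column of $\mathbf W_2$. The vector $\mathbf a$ is the sum of the entrywise absolute values of the rows of $\mathbf W_2$, so $\|\mathbf a\|_r\le1$.

Obtain $\mathbf V$ by multiplying the $j$-th row of $\mathbf W_1$ by $a_j$. Obtain $\mathbf S$ by dividing each nonzero column of $\mathbf W_2$ by its $\ell_1$ norm. Then

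$$\mathbf W_2\rho(\mathbf W_1\mathbf x)=\mathbf S\rho(\mathbf V\mathbf x).$$

By Hölder's inequality, the rows $\mathbf v_j$ of $\mathbf V$ satisfy $\sum_j\|\mathbf v_j\|_1^{1/(1+\theta)}\le1$. After sorting the units by decreasing $\|\mathbf v_j\|_1$, we get $\|\mathbf v_j\|_1\le j^{-1-\theta}$. Thus $\mathbf V\in\mathcal V$, with $m=d_1$.

For $2\le h<L$, sort the units of layer $h$ by the Euclidean norms of the rows of $\mathbf W_h$. The $j$-th row then has Euclidean norm at most $1/j$; for $h=2$ this uses $r\le2$. Every $\mathbf W_h$ has spectral norm at most $1$, and $\|\mathbf W_1\mathbf x\|_2\le\|\mathbf x\|_\infty$. So when $\|\mathbf x\|_\infty\le\bar R$, unit $j$ of a hidden layer $h\ge2$ outputs at most $\bar R/j$, and $\|f(\mathbf x)\|_2\le\bar R$. In particular, $|\widetilde M_f|\le2\bar R$ on the sample.

**Comparing two networks.** Write $f(\mathbf x)=G(\mathbf V\mathbf x)$. The map $G$ is $1$-Lipschitz from $\ell_1$ to $\ell_2$, and the margin is a $2$-Lipschitz function of the output. The adversary chooses a point of $\mathbf V\mathbf x+\epsilon\mathbf V[-1,1]^d$. Hence, for two networks $f,f'$ and any sample point $(\mathbf x,y)$,

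$$\begin{aligned}\tfrac12\big|\widetilde M_f(\mathbf x,y)-\widetilde M_{f'}(\mathbf x,y)\big|\le{}&\ \epsilon\operatorname{dist}(\mathbf V,\mathbf V')+\|(\mathbf V-\mathbf V')\mathbf x\|_1\\&+\sup_{\|\mathbf x'\|_\infty\le\bar R}\|G(\mathbf V'\mathbf x')-G'(\mathbf V'\mathbf x')\|_2.\end{aligned} \tag{17}$$

Let $\boldsymbol\Delta=\operatorname{diag}(1,2,3,\dots)$, of the appropriate size, and let $\Lambda=\sum_{j\le d_{\max}}1/j$. By Cauchy–Schwarz, the second term in (17) is at most

$$\sqrt\Lambda\,\|\boldsymbol\Delta^{1/2}(\mathbf V-\mathbf V')\mathbf x\|_2. \tag{18}$$

For the third term, replace the layers one at a time, so that each difference of matrices acts on the activations of $f'$. The first-layer activations satisfy $\|\boldsymbol\Delta\rho(\mathbf V'\mathbf x')\|_2\le\bar R\sqrt\Lambda$, because $\theta\ge1/2$. The activations $\mathbf z$ of each later hidden layer satisfy $\|\boldsymbol\Delta^{1/2}\mathbf z\|_2\le\bar R\sqrt\Lambda$. The third term is therefore at most

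$$\bar R\sqrt\Lambda\,\Big(\|(\mathbf S-\mathbf S')\boldsymbol\Delta^{-1}\|_F+\sum_{h\ge3}\|(\mathbf W_h-\mathbf W_h')\boldsymbol\Delta^{-1/2}\|_F\Big). \tag{19}$$

**Entropy.** The rescaled matrices in (18) and (19) lie in small entrywise $\ell_1$ balls:

$$\|\boldsymbol\Delta^{1/2}\mathbf V\|_1\le\Lambda,\qquad\|\mathbf S\boldsymbol\Delta^{-1}\|_1\le\Lambda,\qquad\|\mathbf W_h\boldsymbol\Delta^{-1/2}\|_1\le\sqrt\Lambda.$$

Maurey's lemma [20] states that, in a Hilbertian seminorm, the convex hull of $\nu$ points of norm at most $a$ has $\tau$-entropy at most $\lceil4a^2/\tau^2\rceil\log\nu$. For (19), we apply it in the Frobenius norm. For (18), we apply it in the seminorm

$$\mathbf U\mapsto\Big(\frac1n\sum_{i=1}^n\|\mathbf U\mathbf x_i\|_2^2\Big)^{1/2},$$

in which every matrix $\mathbf e_j\mathbf e_l^\top$ has norm at most $R$. For $\tau\le2\bar R$, we can thus make the terms (18) and (19) at most $\tau/4$ in total, in empirical $L_2$ norm, using a partition with entropy $\lesssim\bar R^2/\tau^2$.

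For the first term in (17), we apply Lemma 2 at scale $\min\{1,\tau/(4\epsilon)\}$; this term is absent if $\epsilon=0$. Let $\tau_0=(\bar R+\epsilon D^\beta)/\sqrt n$, which is at most $2\bar R$. Intersecting the partitions shows that, for $\tau_0\le\tau\le2\bar R$, the empirical $L_2$ entropy of $\widetilde{\mathcal F}_r$ satisfies

$$\mathcal H(\tau)\lesssim\frac{\bar R^2}{\tau^2}+\frac{\epsilon^2}{\tau^2}\min\{d,\ d_1,\ (\epsilon/\tau)^r\}^{2\beta}.$$

The last factor is at most $D^{2\beta}$. This is immediate if $\beta=0$ or $D=\min\{d,d_1\}$. In the remaining case $n=D^{(r+4)/(r+2)}$, and (3) gives $\epsilon/\tau\le\sqrt n/D^\beta=D^{1/r}$.

Finally, Dudley's entropy integral (see, e.g., [3, Lemma A.5]) yields

$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal F}_r)\le C\tau_0+\frac C{\sqrt n}\int_{\tau_0}^{2\bar R}\sqrt{\mathcal H(\tau)}\,d\tau\ \lesssim\ \frac{\bar R+\epsilon D^\beta}{\sqrt n},$$

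because $\log(2\bar R/\tau_0)\le\log(2\sqrt n)$. Since $\bar R+\epsilon D^\beta\le R+2\epsilon D^\beta$, the theorem follows. ∎
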